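\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Sharp Consistency, Normal Approximation and Efficiency of the Approximate Maximum Likelihood Estimator for Discretely Observed Linear Birth-and-Death Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear birth-and-death processes (LBDPs) are often observed at irregular times, where the likelihood is hard to maximize. Long and Kimmel proposed an approximate maximum likelihood estimator (MLE) of the growth rate and showed that it is consistent on a fixed time grid when all counts tend to infinity. We prove a finite-sample error bound and a Berry--Esseen bound for this estimator. Both have absolute constants and hold for all rates, initial sizes and time grids, with extinction allowed. We deduce a necessary and sufficient condition for consistency: from one trajectory, the approximate MLE is consistent on an open set of parameters whenever any estimator is.

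We also compare the estimator with the exact likelihood. For birth and death rates $\lambda\neq\mu$, its worst-case efficiency over all sampling designs is exactly $\max(\lambda,\mu)/(\lambda+\mu)$. It loses no Fisher information if and only if $\lambda=\mu$ or the time intervals are equal.
\end{abstract}

\section{Introduction}

The linear birth-death process (LBDP) is the basic stochastic model of a population whose members reproduce and die independently. In applications such as clonal hematopoiesis, the quantity of interest is its growth rate, and the data are counts taken at unequally spaced times. The exact MLE then has no closed form.

Long and Kimmel \cite{long2025} proposed to keep only the leading term of the Gaussian score, which leaves one equation in the growth rate alone. Their main result \cite[Theorem 2 and Corollary 2.1]{long2025} is that the solution converges to the true growth rate when the observation times are fixed and the smallest count tends to infinity. That result gives no rate or limit law, and it does not compare the estimator with the exact likelihood when the intervals are unequal.

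In this paper we strengthen it in three ways. First, we bound the error probability for every initial size and time grid (Theorem~\ref{thm:tail}), and show that the resulting condition for consistency is necessary for every estimator (Corollary~\ref{cor:iff}). Second, we prove a Berry--Esseen bound that is uniform in the rates and the grid (Theorem~\ref{thm:BE}). Third, we find the exact loss of Fisher information and its worst case over all designs (Theorem~\ref{thm:eff}). The last result rests on a decomposition of the exact score with a pointwise bound on the remainder (Theorem~\ref{thm:score}). The same decomposition controls the distance to the exact MLE (Theorem~\ref{thm:mle}).

The Appendix contains all proofs longer than a few lines. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Linear Birth-Death Processes (LBDP)}

\subsection{Definition}

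An LBDP with rates $\lambda,\mu\ge0$ is the Markov chain $X(t)$ on $\{0,1,2,\dots\}$ that jumps from $k$ to $k+1$ at rate $\lambda k$ and from $k$ to $k-1$ at rate $\mu k$. We write
\[
\alpha=\lambda-\mu,\qquad \beta=\lambda+\mu,\qquad g(a,t)=\int_0^t e^{au}\,du,
\]
and assume $\beta>0$. Note that $|\alpha|\le\beta$. Given $X(0)=k$, the count $X(t)$ has mean $ke^{\alpha t}$ and variance $k\beta e^{\alpha t}g(\alpha,t)$ \cite{kendall1948}.

\subsection{Estimation of LBDPs}

For equidistant observations, the MLE of $\alpha$ is the explicit Galton--Watson estimator, whose asymptotic theory is classical \cite{keiding1975,guttorp1991}. For unequal intervals, Chen and Hyrien \cite{chen2011} study quasi- and pseudo-likelihood estimators of Markov branching processes. Davison, Hautphenne and Kraus \cite{davison2021} prove consistency and asymptotic normality of the Gaussian estimator when the number of independent trajectories grows and the intervals are bounded below. Goodman \cite{goodman2022} compares local maximizers of exact, saddlepoint and Gaussian likelihoods in a large-population limit with a fixed number of observations. Becker and Kersting \cite{becker1983} compute the Fisher information of an arbitrary grid for the pure birth process.

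To our knowledge, this work leaves three questions open.

\begin{itemize}
\item \textbf{Range of consistency:} For which sequences of initial sizes and grids can $\alpha$ be estimated, and does the approximate MLE succeed on all of them?
\item \textbf{Uniform accuracy:} Are there error bounds that survive very short or very long intervals, many observations, near-criticality and extinction?
\item \textbf{Cost of the approximation:} How much information is lost relative to the exact likelihood, especially when the counts are small?
\end{itemize}

We answer all three.

\section{Discretely-Observed LBDP}

\subsection{Transition Probabilities}

Define
\begin{equation}\label{eq:pq}
p(t)=1-A(t)=\frac1{1+\mu g(-\alpha,t)},\qquad q(t)=1-B(t)=\frac1{1+\lambda g(\alpha,t)}.
\end{equation}
The family of one individual is alive at time $t$ with probability $p=p(t)$. Its size is then geometric on $\{1,2,\dots\}$ with mean $1/q$ \cite{kendall1948}. Conditioning on the number $J$ of surviving families gives the known formulas \cite{guttorp1991,davison2021}: $P_{k0}(t)=A^k$ and
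\begin{equation}\label{eq:trans}
P_{kl}(t)=\sum_{j=1}^{\min(k,l)}\binom kj\binom{l-1}{j-1}A^{k-j}B^{l-j}(pq)^j,\qquad k,l\ge1 .
\end{equation}

\subsection{Sampling Designs}

A design for one trajectory consists of an initial size $x\ge1$ and deterministic times $0=T_1<\dots<T_n$, with $n\ge2$. We observe $X_i=X(T_i)$, so $X_1=x$, and we put $t_i=T_{i+1}-T_i$. Our bounds use the quantities
\begin{equation}\label{eq:sI}
s_i=\frac{\Var X_i}{(EX_i)^2}=\frac\beta x\int_0^{T_i}e^{-\alpha u}\,du,\qquad v_i=s_{i+1}-s_i,\qquad I_k=\sum_{i<k}\frac{t_i^2}{v_i},\qquad I=I_n .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
I_k\ge T_k^2/s_k\qquad(k\ge2).
\end{equation}
For $\mu=0$, $I$ is the Fisher information found in \cite{becker1983}.

\section{The Approximate MLE for LBDP}

\subsection{Derivation}

The approximate MLE $\hat\alpha$ is the root of
\begin{equation}\label{eq:H}
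H(a)=\sum_{i=1}^{n-1}\frac{t_i}{g(a,t_i)}\left[X_{i+1}-e^{at_i}X_i\right].
\end{equation}
The function used in \cite{long2025} is $h(a)=H(a)/a$. The factor $a$ removes its singularity at $0$ and leaves the nonzero roots unchanged. Up to the factor $\beta$, $H$ is the quasi-score in the sense of \cite{wedderburn1974,godambe1987}.

In \cite[Theorem 1]{long2025}, this equation is obtained from the Gaussian score in the limit of large counts. We derive it from the exact score, at every population size. The convenient nuisance parameter is $\nu=\lambda\mu$. Put
\[
\rho=\frac{4\lambda\mu}{\beta^2}\le1,\qquad \kappa(t)=t\coth\frac{\alpha t}2-\frac2\alpha,
\]
with $\kappa\equiv0$ if $\alpha=0$. For $y>0$, the derivative of $y\coth y$ lies in $(0,1)$. Hence $\kappa$ is $1$-Lipschitz, $|\kappa(t)|\le t$, and $\kappa$ is strictly monotone if $\alpha\ne0$.

\begin{theorem}[Decomposition of the exact score]\label{thm:score}
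Let $\lambda,\mu,t>0$, $k\ge1$ and $l\ge0$. Regard $P_{kl}(t)$ as a function of $(\alpha,\nu)$, and set
\[
Q=\frac{t\,(l-ke^{\alpha t})}{\beta g(\alpha,t)},\qquad D=\nu\,\partial_\nu\log P_{kl}(t),\qquad r^2=\frac{(l-ke^{\alpha t})^2}{k\beta e^{\alpha t}g(\alpha,t)} .
\]
Then
\begin{equation}\label{eq:score}
\partial_\alpha\log P_{kl}(t)=Q+\kappa(t)D,\qquad -\rho\le D\le r^2 .
\end{equation}
If $l$ has law $P_{k\cdot}(t)$, then $EQ=ED=E[QD]=0$ and
\begin{equation}\label{eq:ED2}
0<ED^2\le\frac{3\rho}2,\qquad t^2\,ED^2\le A(t)B(t)\,EQ^2 .
\end{equation}
The last inequality is an equality when $k=1$.
\end{theorem}

Summing $Q$ over the observed transitions gives $H(\alpha)/\beta$. The variance of $Q$ is proportional to $k$, whereas the discarded term has variance at most $3t^2/2$ for every $k$.

\subsection{Properties}

\subsubsection{Monotonicity of the Estimation Equation}

Theorem 3 of \cite{long2025} gives monotonicity for large counts and $\alpha>0$. With the normalization \eqref{eq:H}, neither restriction is needed.

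\begin{theorem}[Existence and uniqueness]\label{thm:mono}
For any nonnegative data with $X_1>0$, the function $H$ is strictly decreasing on $\mathbb R$. It has exactly one root unless $X_2=\dots=X_n=0$, in which case it is negative everywhere.
\end{theorem}

\begin{proof}
The $i$th term of $H$ is $t_iX_{i+1}/g(a,t_i)-t_iX_i/g(-a,t_i)$, and $g(\cdot,t)$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$.
\end{proof}

When there is no root we set $\hat\alpha=-\infty$. In all cases,
\begin{equation}\label{eq:switch}
\{\hat\alpha\le a\}=\{H(a)\le0\},\qquad\{\hat\alpha\ge a\}=\{H(a)\ge0\}.
\end{equation}
Studying a monotone estimating equation through \eqref{eq:switch} is a standard device \cite{huber1964}.

\subsubsection{Convergence of the Approximate Estimator}

\begin{theorem}[Finite-sample error bound]\label{thm:tail}
For all rates, all designs and all $\delta>0$,
\[
P\bigl(|\hat\alpha-\alpha|\ge\delta\bigr)\le C\min_{2\le k\le n}\left(s_k+\frac1{\delta^2I_k}\right).
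\]
\end{theorem}

On a fixed grid, $s_n$ and $1/I_n$ are proportional to $1/x$. This recovers the consistency result of \cite{long2025}, with rate $x^{-1/2}$. The minimum over $k$ says more: one informative initial segment suffices, although $\hat\alpha$ uses all the data. Later observations cannot spoil the estimate, however they are spaced and even if the population dies out.

To state the exact condition for consistency, define
\[
N(\lambda,\mu)=\max_{2\le k\le n}\,x\,A(T_k)\,[1-A(T_k)].
\]
This is the largest variance, over the observation times, of the number of initial individuals with a living family.

\begin{corollary}[Necessary and sufficient condition for consistency]\label{cor:iff}
Take any sequence of designs, in which $x$, $n$ and the times may all vary. Let $\Theta\subset(0,\infty)^2$ be open. The following are equivalent.
\begin{enumerate}
\item[(i)] $N(\lambda,\mu)\to\infty$ for every $(\lambda,\mu)\in\Theta$.
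\item[(ii)] $\hat\alpha\to\alpha$ in probability for every $(\lambda,\mu)\in\Theta$.
\item[(iii)] Some sequence of estimators converges to $\alpha$ in probability for every $(\lambda,\mu)\in\Theta$.
\end{enumerate}
The implication from (i) to (ii) also holds at each single parameter value.
\end{corollary}

For example, suppose that $t_1$ is bounded away from zero. Then the condition is $x\to\infty$ if $\alpha>0$, $x/t_1\to\infty$ if $\alpha=0$, and $xe^{\alpha t_1}\to\infty$ if $\alpha<0$. Nothing is required of the later times or counts.

\subsubsection{Normal Approximation}

Let $k_*$ be the first index with $|\alpha|T_{k_*}\ge1$, or $k_*=n$ if there is none. Define $\varepsilon>0$ by
\begin{equation}\label{eq:eps}
\varepsilon^2=s_{k_*}+\frac1{\beta^2I}.
\end{equation}
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Uniform Berry--Esseen bound]\label{thm:BE}
For all rates and all designs,
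\[
\sup_{z\in\mathbb R}\left|P\bigl(\sqrt I\,(\hat\alpha-\alpha)\le z\bigr)-\Phi(z)\right|\le C\varepsilon .
\]
\end{theorem}

If $\alpha>0$ and $\alpha T_n\ge1$, then \eqref{eq:CS} gives $\varepsilon^2\le2\beta/(\alpha x)$ for every grid. If $\alpha=0$, then $\varepsilon^2=\beta T_n/x+1/(\beta xT_n)$. If $\alpha<0$ and $|\alpha|T_n\ge1$, then $\varepsilon^2\le2\beta/(|\alpha|\,EX_{k_*})$, and observation may continue beyond extinction.

The power of $\varepsilon$ cannot be improved. Indeed, fix the rates and $t_1$, and let $n=2$. Then $\varepsilon$ is of order $x^{-1/2}$. By Chebyshev's inequality, $X_2$ has an atom of at least that order, and so does $\hat\alpha$.

Because the bound is uniform, it also yields a limit law when the initial size stays fixed, even at $x=1$.

\begin{corollary}[Long observation periods]\label{cor:long}
Fix $x\ge1$, rates with $\alpha>0$, and any increasing sequence $T_n\to\infty$. Let $\hat\alpha_n$ be based on the first $n$ observations, and let $W_\infty=\lim_{u\to\infty}e^{-\alpha u}X(u)/x$. Then $I_n\to\infty$ and, conditionally on non-extinction,
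\[
\sqrt{W_\infty I_n}\,(\hat\alpha_n-\alpha)\xrightarrow{d}\mathcal N(0,1).
\]
\end{corollary}

\subsubsection{Distance to the Exact MLE}

With equal intervals the approximate and exact MLEs coincide \cite[Theorem 4]{long2025}. The next result extends this identity to an inequality for unequal intervals.

\begin{theorem}[Comparison with the exact MLE]\label{thm:mle}
Write $\tilde\alpha=\tilde\lambda-\tilde\mu$ and $\tilde\beta=\tilde\lambda+\tilde\mu$.
\begin{enumerate}
\item[(a)] For any data of positive likelihood, every stationary point $(\tilde\lambda,\tilde\mu)\in(0,\infty)^2$ of the exact likelihood satisfies
\[
|H(\tilde\alpha)|\le(n-1)\,\tilde\beta\,\bigl(\max_it_i-\min_it_i\bigr).
\]
\item[(b)] Fix the true rates and the grid, and let $x\to\infty$. With probability tending to one, the exact likelihood attains its maximum over $[0,\infty)^2$. Any global maximizer $(\tilde\lambda,\tilde\mu)$ satisfies $\tilde\alpha-\hat\alpha=O_P(1/x)$.
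\end{enumerate}
\end{theorem}

Part (b) is close in spirit to the comparisons in \cite{goodman2022}, which concern local maximizers.

\subsection{Efficiency for Several Trajectories}

We now allow finitely many independent trajectories with common rates, each with its own initial size and grid. The index $i$ runs over all their intervals, and $H$ and $I$ are summed over the trajectories.

The function $H$ is linear in the data, with $EH(\alpha)=0$, $EH'(\alpha)=-\beta I$ and $\Var H(\alpha)=\beta^2I$; see \eqref{eq:rep} below. If the whole design is replicated $M\to\infty$ times, then \eqref{eq:switch} and the central limit theorem give $\sqrt M(\hat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,1/I)$.

Let $1/I^*$ be the Cram\'er--Rao bound for $\alpha$ under the exact likelihood of the design, with both rates unknown. The efficiency of the approximate MLE is $I/I^*$. Let $D_i$ be the variable $D$ of Theorem~\ref{thm:score} for interval $i$, taken to be $0$ if the interval starts from a zero count.

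\begin{theorem}[Exact and worst-case efficiency]\label{thm:eff}
Let $\lambda,\mu>0$. For every design,
\begin{equation}\label{eq:loss}
I^*-I=\min_{c\in\mathbb R}\sum_i\bigl[\kappa(t_i)-c\bigr]^2ED_i^2\le\frac32\sum_i\kappa(t_i)^2 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $I=I^*$ if and only if $\lambda=\mu$ or all the $t_i$ are equal.
\item[(b)] If $\lambda\ne\mu$, then
\[
\inf_{\text{designs}}\frac I{I^*}=\frac{\max(\lambda,\mu)}{\lambda+\mu}.
\]
\item[(c)] For one trajectory, $I^*\le(1+C\varepsilon^{4/3})\,I$.
\end{enumerate}
\end{theorem}

Thus the efficiency always exceeds $1/2$, even when every trajectory starts from one individual, and $1/2$ is the best universal constant. By (c) and Theorem~\ref{thm:BE}, $\sqrt{I^*}(\hat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,1)$ along every sequence of positive rates and single-trajectory designs with $\varepsilon\to0$.

If the trajectories share one grid, $\hat\alpha$ depends only on their sum, which is an LBDP. Theorems~\ref{thm:tail} and~\ref{thm:BE} then apply with $x$ equal to the total initial size.

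With different grids, adding a trajectory can destroy consistency. Let $\lambda>\mu>0$. Observe $x$ individuals over one interval of length $1$, and one further individual over one interval of length $x^2$. The second trajectory dies out with probability tending to $\mu/\lambda$. On that event $H(\alpha/2)\le O_P(x)-\alpha x^2/2$, so $\liminf_{x\to\infty}P(\hat\alpha\le\alpha/2)\ge\mu/\lambda$.

\section{Discussion}

The approximate MLE was introduced as a computational shortcut for large counts. Our results show that its validity is much wider. From one trajectory it is consistent whenever consistent estimation is possible, and its distance from normality is controlled by one explicit number. The information it loses is bounded independently of the population sizes, and is always less than half of the total.

We have not optimized the absolute constants in Theorems~\ref{thm:tail} and~\ref{thm:BE}. The normalization $I$ depends on the unknown rates, and we do not prove a studentized version of Theorem~\ref{thm:BE}. Measurement error and the time-dependent rates considered in \cite{long2025} are not treated.

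\newpage

\section{Appendix}

\subsection{Proof for Theorem \ref{thm:score}}

Write $m=e^{\alpha t}$, $g=g(\alpha,t)$ and $\chi=A+B$. From \eqref{eq:pq} and $m=1+\alpha g$,
\[
p=mq,\qquad A=\mu gq,\qquad B=\lambda gq,\qquad \chi=\beta gq .
\]
It follows that
\begin{equation}\label{eq:rel}
\rho=\frac{4AB}{\chi^2},\qquad AB-pq=\chi-1,\qquad r^2=\frac{(lq-kp)^2}{kp\chi},\qquad EQ^2=\frac{t^2kp}{\chi}.
\end{equation}
The probabilities $P_{kl}$ and their derivatives decay geometrically in $l$, locally uniformly in the parameters. We may therefore differentiate moments under the sum.

\subsubsection{The identity}

By \eqref{eq:trans}, $P_{kl}=A^kB^lF_{kl}(\vartheta)$, where $F_{kl}$ is a polynomial not involving the parameters, $F_{k0}=1$, and
\[
\vartheta=\frac{pq}{AB}=\frac m{\nu g^2}.
\]
We have $\partial_\alpha\log\vartheta=-\kappa(t)$ and $\nu\partial_\nu\log\vartheta=-1$. So the operator $\mathcal D=\partial_\alpha-\kappa(t)\nu\partial_\nu$ annihilates $\vartheta$, and $\mathcal D\log P_{kl}$ is an affine function of $l$. Being a score, it has mean zero, and its covariance with $l$ is $\mathcal D(km)=ktm$. Since $\Var l=k\beta mg$, it equals $Q$. This proves the identity in \eqref{eq:score}.

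At fixed $\alpha$ we have $\nu\partial_\nu\lambda=\nu\partial_\nu\mu=\nu/\beta$. Hence $\nu\partial_\nu\log A=Bp/\chi$ and $\nu\partial_\nu\log B=Aq/\chi$. With $\bar J=E[J\mid l]=\vartheta F_{kl}'(\vartheta)/F_{kl}(\vartheta)$, we obtain
\begin{equation}\label{eq:D}
\chi D=B(kp-\bar J)+A(lq-\bar J).
\end{equation}
If $l=0$, then $D=Bkp/\chi\in[0,r^2]$. For the pointwise bounds we may thus assume $l\ge1$.

\subsubsection{The number of surviving families}

Given $l$, the variable $J$ takes values in $\{1,\dots,\min(k,l)\}$, and
\begin{equation}\label{eq:ratio}
j(j+1)\,P(J=j+1\mid l)=\vartheta\,(k-j)(l-j)\,P(J=j\mid l).
\end{equation}
Summing over $j$ gives $AB\,E[J(J-1)\mid l]=pq\,E[(k-J)(l-J)\mid l]$. This is the cross-product identity for the noncentral hypergeometric law \cite{mantel1975}. Put $V=\Var(J\mid l)$, $a=p(k-\bar J)\ge0$ and $b=q(l-\bar J)\ge0$. The identity becomes
\begin{equation}\label{eq:ab}
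ab=AB\,\bar J(\bar J-1)+(AB-pq)V .
\end{equation}

We also need
\begin{equation}\label{eq:V}
V\le\bar J-1,\qquad V\le\min(k,l)-\bar J .
\end{equation}
Suppose that $K$ has support $\{0,\dots,i_0\}$ and that $(i+1)P(K=i+1)=f(i)P(K=i)$ there, with $f$ nonincreasing. Then $EK=Ef(K)$ and $E[K(K-1)]=E[Kf(K)]\le(EK)^2$, so $\Var K\le EK$. By \eqref{eq:ratio}, this applies to
\begin{align*}
K&=J-1,& f(i)&=\frac{\vartheta(k-j)(l-j)}{j+1},& j&=i+1,\\
K&=\min(k,l)-J,& f(i)&=\frac{j(j-1)}{\vartheta\,[\max(k,l)-j+1]},& j&=\min(k,l)-i .
\end{align*}
This proves \eqref{eq:V}.

\subsubsection{The pointwise bounds}

For the lower bound, rewrite \eqref{eq:D} as $\chi D=Ba+Ab-2AB\bar J$.

If $\chi\ge1$, then $AB\ge pq$, and \eqref{eq:ab} gives $ab\ge AB(\bar J-1)^2$. By the arithmetic--geometric mean inequality, $Ba+Ab\ge2AB(\bar J-1)$. Hence $\chi D\ge-2AB\ge-4AB/\chi$, because $\chi\le2$.

If $\chi<1$, we use $pqV\le\min(a,b)$, which follows from \eqref{eq:V}. By \eqref{eq:ab}, both $a(b+1)$ and $(a+1)b$ are at least $AB(\bar J-1)^2$. The same mean inequality gives
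\[
\chi D\ge-2AB-\min(A,B)\ge-2AB-2AB/\chi\ge-4AB/\chi .
\]
In both cases $D\ge-\rho$.

For the upper bound, put $u=kp-\bar J=a-A\bar J$ and $u'=lq-\bar J=b-B\bar J$, so that $\chi D=Bu+Au'$. By \eqref{eq:ab} and \eqref{eq:V},
\[
uu'+\bar J\chi D=ab-AB\bar J^2\le0 .
\]
We may assume $D>0$. Then $uu'<0$, so $|lq-kp|=|u|+|u'|$. Also $u\chi D\le u^2$: this is trivial if $u<0$, and if $u>0$ then $u'<0$ and $\chi D\le u$. Therefore
\[
kp\chi D=\bar J\chi D+u\chi D\le|uu'|+u^2\le(lq-kp)^2 .
\]
By \eqref{eq:rel}, this is $D\le r^2$.

\subsubsection{The moments}

Clearly $EQ=ED=0$. The mean of $l$ does not depend on $\nu$, so $E[QD]=0$. At fixed $\alpha$ the variance of $l$ is proportional to $\beta$, so $E[Dr^2]=\nu\partial_\nu\log\beta=\rho/2$. In particular $ED^2>0$. Since $D+\rho\ge0$ and $Er^2=1$,
\[
ED^2=E[D(D+\rho)]\le E[r^2(D+\rho)]=3\rho/2 .
\]

By \eqref{eq:D}, $\chi D$ is the conditional expectation of $B(kp-J)+A(lq-J)$ given $l$. Here $J$ is binomial with parameters $k$ and $p$. Given $J$, the variable $lq-J$ has mean $0$ and variance $JB$. Thus
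\[
\chi^2ED^2\le B^2kpA+A^2kpB=kpAB\chi .
\]
Equality holds for $k=1$, since $J$ is then a function of $l$. Comparing with \eqref{eq:rel} completes the proof. \qed

\subsection{Proof for Theorem \ref{thm:tail}}

\subsubsection{A martingale representation}

Let $W_i=e^{-\alpha T_i}X_i/x$ and $\Delta W_i=W_{i+1}-W_i$, and let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Note that $v_i=\beta e^{-\alpha T_{i+1}}g(\alpha,t_i)/x$. The moment formulas show that $(W_i)$ is a nonnegative martingale with
\[
EW_i=1,\qquad\Var W_i=s_i,\qquad E[(\Delta W_i)^2\mid\mathcal F_i]=v_iW_i .
\]
Substitution in \eqref{eq:H} gives
\begin{equation}\label{eq:rep}
\frac{H(a)}\beta=\sum_iw_i\left[W_{i+1}-e^{(a-\alpha)t_i}W_i\right],\qquad w_i=\frac{\gamma_it_i}{v_i},\qquad\gamma_i=\frac{g(\alpha,t_i)}{g(a,t_i)} .
\end{equation}
Since $1/\gamma_i$ is a weighted average of $e^{(a-\alpha)u}$ over $u\in[0,t_i]$, the number $\gamma_i$ lies between $1$ and $e^{-(a-\alpha)t_i}$.

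Fix $k$ and a sign $\sigma=\pm1$, and take $a=\alpha+\sigma\delta$. Put
\[
\eta=s_k+\frac1{\delta^2I_k},\qquad y_i=\delta t_i,\qquad b_i=w_i\,|e^{\sigma y_i}-1|,\qquad b=\sum_{i<k}b_i .
\]
By \eqref{eq:switch} and \eqref{eq:rep},
\[
\{\sigma(\hat\alpha-\alpha)\ge\delta\}=\Bigl\{\sum_i\xi_i\ge0\Bigr\},\qquad\xi_i=\sigma w_i\Delta W_i-b_iW_i .
\]
This event requires $\sum_{i<k}\xi_i\ge-b/2$ or $\sum_{i\ge k}\xi_i\ge b/2$.

\subsubsection{The initial segment}

For either sign, $b_i\ge(t_i/v_i)(1-e^{-y_i})$. If $y_i\le1$ for all $i<k$, this gives $\delta b\ge\delta^2I_k/2$. Otherwise a single term gives $\delta b\ge1/(2s_k)$. In both cases,
\begin{equation}\label{eq:b}
1/(\delta b)\le2\eta .
\end{equation}

If $y_i>1$, then $w_i\le2b_i$. If $y_i\le1$, then $w_i\le2b_i/y_i$ and $w_iv_i\le et_i$, so $w_i^2v_i\le6b_i/\delta$. Hence
\[
\Var\sum_{i<k}w_i\Delta W_i=\sum_{i<k}w_i^2v_i\le4b^2s_k+6b/\delta\le16b^2\eta .
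\]
By Minkowski's inequality, $\sd(\sum_{i<k}b_iW_i)\le b\sqrt{s_k}$. So $\sum_{i<k}\xi_i$ has mean $-b$ and standard deviation at most $5b\sqrt\eta$. Chebyshev's inequality gives
\begin{equation}\label{eq:early}
P\Bigl(\sum_{i<k}\xi_i\ge-b/2\Bigr)\le100\,\eta .
\end{equation}

\subsubsection{The remaining observations}

We use the Dubins--Savage inequality \cite{dubins1965}: if $\zeta_i$ are martingale differences with conditional variances $V_i$, then for $u,c>0$,
\[
P\Bigl(\sum_i\zeta_i\ge u+c\sum_iV_i\Bigr)\le\frac1{1+uc}.
\]
Suppose that we can choose $\zeta_i$ with
\begin{equation}\label{eq:dom}
\xi_i\le\zeta_i-\delta V_i/4 .
\end{equation}
Then $P(\sum_{i\ge k}\xi_i\ge b/2)\le8/(\delta b)\le16\eta$ by \eqref{eq:b}. Together with \eqref{eq:early}, this is the required bound for the sign $\sigma$. There are three cases.

\emph{Case 1: $\sigma=1$.} Take $\zeta_i=w_i\Delta W_i$. Since $\gamma_i\le1$,
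\[
V_i=b_iW_i\,\frac{\gamma_it_i}{e^{y_i}-1}\le\frac{b_iW_i}\delta,
\]
and \eqref{eq:dom} holds.

\emph{Case 2: $\sigma=-1$ and $\alpha\le\delta/2$.} Let $\omega_i=e^{-y_i}(2-e^{-y_i})\le1$. As $W_{i+1}\ge0$,
\[
\xi_i=w_i(e^{-y_i}W_i-W_{i+1})\le w_i(e^{-y_i}W_i-\omega_iW_{i+1})=\zeta_i-b_i'W_i,
\]
where $\zeta_i=-\omega_iw_i\Delta W_i$ and $b_i'=w_ie^{-y_i}(1-e^{-y_i})$. The function $\log g(\cdot,t_i)$ is convex, so
\[
\gamma_i=\frac{g(\alpha,t_i)}{g(\alpha-\delta,t_i)}\le\frac{g(\delta/2,t_i)}{g(-\delta/2,t_i)}=e^{y_i/2}.
\]
Using $\omega_i\le2e^{-y_i}$, we get
\[
V_i=\omega_i^2w_i\gamma_it_iW_i\le b_i'W_i\,\frac{4t_i}{2\sinh(y_i/2)}\le\frac{4b_i'W_i}\delta .
\]
So \eqref{eq:dom} holds again.

\emph{Case 3: $\sigma=-1$ and $\alpha>\delta/2$.} Here we show that $k$ can be replaced by $n$. We have $s_n\le\beta/(\alpha x)$. If $\alpha T_k\ge1$, this is at most $2s_k$. If $\alpha T_k<1$, then $v_i\ge\beta t_i/(ex)$ for $i<k$, so $I_k\le ex/(\alpha\beta)$ and
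\[
s_n\le\frac e{\alpha^2I_k}\le\frac{4e}{\delta^2I_k}.
\]
In both cases $s_n+1/(\delta^2I_n)\le12\eta$. Applying \eqref{eq:early} with $n$ in place of $k$ gives $P(\sum_i\xi_i\ge0)\le1200\eta$.

Adding the bounds for the two signs proves the theorem. \qed

\subsection{Proof for Corollary \ref{cor:iff}}

\subsubsection{Sufficiency}

Let $k$ attain the maximum in $N$, and put $G=g(-\alpha,T_k)$. By \eqref{eq:pq},
\[
N=\frac{x\mu G}{(1+\mu G)^2}\le x\min\Bigl(\mu G,\frac1{\mu G}\Bigr).
\]
Hence $s_k=\beta G/x\le\beta/(\mu N)$. If $T_k\ge1$, then $1/I_k\le s_k$ by \eqref{eq:CS}. If $T_k<1$, then $G\le e^{|\alpha|}T_k$, and
\[
\frac1{I_k}\le\frac{\beta G}{xT_k^2}\le\frac{\beta e^{2|\alpha|}}{xG}\le\frac{\beta\mu e^{2|\alpha|}}N .
\]
Theorem~\ref{thm:tail} now shows that (i) implies (ii), at each parameter value. Clearly (ii) implies (iii).

\subsubsection{Necessity}

Suppose that $N(\lambda,\mu)\le K$ along a subsequence, for some $(\lambda,\mu)\in\Theta$. Choose $\mu'>\mu$ with $(\lambda,\mu')\in\Theta$. Put $\beta'=\lambda+\mu'$, and let $P$ and $P'$ be the two laws. An estimator consistent at both points would give events $F$ with $P(F)+P'(F^c)\to0$. We show that this is impossible. After passing to a further subsequence, either $x$ is constant or $x\to\infty$.

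If $x$ is constant, consider the complete paths that consist of $x$ deaths in $[0,1]$ and no births. Under either law, their ordered death times have density at least $x!\,\mu^xe^{-\beta'x}$ on a simplex of volume $1/x!$. Hence $P(F)+P'(F^c)\ge\mu^xe^{-\beta'x}$ for every event $F$.

Now let $x\to\infty$, and compute $A$ under $(\lambda,\mu)$. Call $T_k$ \emph{early} if $A(T_k)\le1/2$ and \emph{late} otherwise. Then $A(T_k)\le2K/x$ at early times, and $1-A(T_k)\le2K/x$ at late times. Since $A$ is increasing, the early times come first. Let $T'$ be the last early time and $T''$ the first late time, if there is one.

A family dies out if its first event is a death, so $A(T')\ge(\mu/\beta)(1-e^{-\beta T'})$. Thus $xT'$ is bounded. By the Markov property,
\[
e^{-\beta T'}\,[1-A(T''-T')]\le1-A(T'')\le2K/x .
\]
Consider the outcome in which $X_k=x$ at all early times and $X_k=0$ at all late times. It occurs if there is no event before $T'$ and, when $T''$ exists, every family is extinct at $T''$. By \eqref{eq:pq}, extinction probabilities increase with the death rate. For large $x$, this outcome therefore has probability at least
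\[
e^{-\beta'xT'}\bigl(1-2Ke^{\beta T'}/x\bigr)^x
\]
under both laws. This is bounded away from zero, and hence so is $P(F)+P'(F^c)$ for every event $F$ determined by the observations. \qed

\subsection{Proof for Theorem \ref{thm:BE}}

Put $\pi_i=t_i^2/(v_iI)$, so that $\sum_i\pi_i=1$, and put $\Lambda_i=1+s_{i+1}/\varepsilon^2$. For $z\in\mathbb R$, take $a=\alpha+z/\sqrt I$ in \eqref{eq:rep}, and now write $y_i=|z|t_i/\sqrt I$. Note that
\begin{equation}\label{eq:ti}
t_i/\sqrt I=\sqrt{\pi_iv_i}\le\sqrt{s_{i+1}}\le\varepsilon\Lambda_i^{1/2}.
\end{equation}

\subsubsection{A bound on the weights}

\begin{lemma}\label{lem:weights}
We have $1/x\le3\varepsilon^2$. If $|z|\varepsilon\le1/18$, then $\sum_i\pi_ie^{3y_i}\Lambda_i^{2/3}\le C$.
\end{lemma}

\begin{proof}
If $\beta T_{k_*}\ge1$, then $s_{k_*}\ge(\beta/x)\int_0^{1/\beta}e^{-\beta u}du\ge1/(2x)$. Otherwise $k_*=n$ and $v_i\ge\beta t_i/(ex)$ for all $i$, so $\beta^2I\le ex$. This proves the first claim.

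Indices with $s_{i+1}\le2\varepsilon^2$ have $\Lambda_i\le3$, and $y_i\le1$ by \eqref{eq:ti}. Together they contribute at most $C$. They include all $i<k_*$. If $\alpha>0$ and $k_*<n$, they include all $i$, since $s_{i+1}\le\beta/(\alpha x)\le2s_{k_*}$.

It remains to treat $i\ge k_*$ when $\alpha<0$ and $k_*<n$. Put
\[
d_i=|\alpha|t_i,\qquad L_i=d_{k_*}+\dots+d_i,\qquad K=\frac{\beta e^{|\alpha|T_{k_*}}}{|\alpha|x}.
\]
Then $K/2\le s_{k_*}\le K$, $s_{i+1}\le Ke^{L_i}$ and $v_i=Ke^{L_i}(1-e^{-d_i})$. By \eqref{eq:CS}, $1/I\le\alpha^2s_{k_*}$. Using $d/(1-e^{-d})\le1+d$, we obtain
\[
\Lambda_i\le3e^{L_i},\qquad\pi_i\le d_i(1+d_i)e^{-L_i},\qquad y_i\le|z|\varepsilon d_i\le L_i/18 .
\]
These indices therefore contribute at most
\[
3\sum_{i\ge k_*}d_i(1+L_i)e^{-L_i/6}\le C\sum_{i\ge k_*}d_ie^{-L_i/12}\le C\int_0^\infty e^{-u/12}\,du .\qedhere
\]
\end{proof}

Until the last step we assume $|z|\varepsilon\le c_0$, where $c_0\le1/18$ is a small absolute constant. Since $\Lambda_i\ge1$, the lemma also holds with smaller exponents.

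\subsubsection{Mean and variance}

Let $U_z=H(a)/(\beta\sqrt I)$ and $\gamma_i'=\gamma_i\,g(a-\alpha,t_i)/t_i$. Both $\gamma_i$ and $\gamma_i'$ lie in $[e^{-y_i},e^{y_i}]$. By \eqref{eq:rep},
\[
U_z=-z\sum_i\pi_i\gamma_i'+M-zR,\qquad M=\sum_i\gamma_i\sqrt{\frac{\pi_i}{v_i}}\,\Delta W_i,\qquad R=\sum_i\pi_i\gamma_i'(W_i-1).
\]
Both $M$ and $R$ are centered, and $\Var M=\sum_i\pi_i\gamma_i^2$. By \eqref{eq:ti} and Lemma~\ref{lem:weights},
\begin{gather*}
\Bigl|\sum_i\pi_i\gamma_i'-1\Bigr|+|\Var M-1|\le3\sum_i\pi_iy_ie^{2y_i}\le C|z|\varepsilon,\\
\sd R\le\sum_i\pi_ie^{y_i}\sqrt{s_i}\le C\varepsilon .
\end{gather*}
Consequently,
\begin{equation}\label{eq:meanvar}
|EU_z+z|\le Cz^2\varepsilon,\qquad|\sd U_z-1|\le C|z|\varepsilon .
\end{equation}

\subsubsection{Third moments}

By the branching property, $M-zR$ is a sum of $x$ independent copies of the contribution $M_1-zR_1$ of one family. Let $Z(u)$ be the size of that family, and put $Y(u)=e^{-\alpha u}Z(u)$. We have $EY(u)=1$. For $u\le T_{i+1}$, the first claim of the lemma gives
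\begin{equation}\label{eq:Y2}
EY(u)^2\le1+xs_{i+1}\le3x\varepsilon^2\Lambda_i .
\end{equation}
The geometric law gives $EY(u)^3\le6/p(u)^2$ and $EY(u)^2\ge1/p(u)$. Hence $EY(u)^3\le6[EY(u)^2]^2$. Since $R_1=x^{-1}\sum_i\pi_i\gamma_i'[Y(T_i)-1]$, Minkowski's inequality and the lemma yield
\begin{equation}\label{eq:R3}
xE|zR_1|^3\le\frac{C|z|^3}{x^2}\Bigl[\sum_i\pi_ie^{y_i}(x\varepsilon^2\Lambda_i)^{2/3}\Bigr]^3\le C|z|^3\varepsilon^4\le C\varepsilon .
\end{equation}

Next, $M_1=x^{-1}\int_0^{T_n}\psi\,dY$, where $\psi=\gamma_i\sqrt{\pi_i/v_i}$ on $(T_i,T_{i+1}]$. The martingale $Y$ has jumps $\pm e^{-\alpha u}$ at total rate $\beta Z(u-)$. Constructing $Z$ from a Poisson random measure makes $M_1$ a compensated Poisson integral with predictable integrand. For such integrals, Kunita's inequality \cite[Theorem 4.4.23]{applebaum2009} states that
\[
E|M_1|^3\le C\Bigl(E\langle M_1\rangle^{3/2}+E\sum_u|\Delta M_1(u)|^3\Bigr),
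\]
where $\langle M_1\rangle$ is the predictable quadratic variation and the sum is over the jumps.

Let $\pi(du)$ be the probability measure with density $\pi_i\beta e^{-\alpha u}/(xv_i)$ on $(T_i,T_{i+1}]$. It gives that interval mass $\pi_i$. With $\gamma(u)=\gamma_i$ on the same interval,
\[
\langle M_1\rangle=\frac1x\int\gamma(u)^2Y(u)\,\pi(du).
\]
By the Cauchy--Schwarz inequality, $EY^{3/2}\le(EY^2)^{1/2}$. Jensen's inequality, \eqref{eq:Y2} and the lemma then give
\[
xE\langle M_1\rangle^{3/2}\le x^{-1/2}\sum_i\pi_ie^{3y_i}(3x\varepsilon^2\Lambda_i)^{1/2}\le C\varepsilon .
\]
A jump at time $u\in(T_i,T_{i+1}]$ has absolute size
\[
\frac{\gamma_i}{\beta\sqrt I}\cdot\frac{t_ie^{-\alpha u}}{\int_{T_i}^{T_{i+1}}e^{-\alpha u'}du'}\le\frac{\gamma_i(1+|\alpha|t_i)}{\beta\sqrt I}\le2\gamma_i\varepsilon\Lambda_i^{1/2},
\]
by \eqref{eq:eps}, \eqref{eq:ti} and $|\alpha|\le\beta$. The expected sum of the squared jumps in that interval is $\pi_i\gamma_i^2/x$. Thus
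\[
xE\sum_u|\Delta M_1(u)|^3\le2\varepsilon\sum_i\pi_ie^{3y_i}\Lambda_i^{1/2}\le C\varepsilon .
\]
Combining these bounds with \eqref{eq:R3} gives $xE|M_1-zR_1|^3\le C\varepsilon$.

\subsubsection{Conclusion}

For small $c_0$, \eqref{eq:meanvar} gives $\sd U_z\ge1/2$. The Berry--Esseen theorem for independent, identically distributed summands now yields
\begin{equation}\label{eq:BEU}
\sup_{y\in\mathbb R}\left|P(U_z\le y)-\Phi\Bigl(\frac{y-EU_z}{\sd U_z}\Bigr)\right|\le C\varepsilon .
\end{equation}
By \eqref{eq:switch}, $P(\sqrt I(\hat\alpha-\alpha)\le z)=P(U_z\le0)$. By \eqref{eq:meanvar}, $-EU_z/\sd U_z=z(1+\theta)$ with $|\theta|\le C|z|\varepsilon$, and $|\theta|\le1/2$ for small $c_0$. Hence
\[
|\Phi(z(1+\theta))-\Phi(z)|\le C\varepsilon z^2e^{-z^2/8}\le C\varepsilon .
\]
This proves the bound for $|z|\le c_0/\varepsilon$. It extends to all $z$ because both distribution functions are monotone and $\Phi(-c_0/\varepsilon)\le C\varepsilon$. \qed

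\subsection{Proof for Corollary \ref{cor:long}}

From \eqref{eq:meanvar} and \eqref{eq:BEU}, every design satisfies
\begin{equation}\label{eq:BEU2}
\sup_y|P(U_z\le y)-\Phi(y+z)|\le C(1+z^2)\varepsilon .
\end{equation}
This holds for all $z$, being trivial when $|z|\varepsilon>c_0$.

By \eqref{eq:CS}, $I_n\ge\alpha xT_n^2/\beta\to\infty$. By \eqref{eq:pq}, the martingale limit of one family is zero with the extinction probability $\mu/\lambda$, and is otherwise exponential. So $W_\infty>0$ almost surely on the event $\mathcal S$ of non-extinction.

Fix $k$ and $z$, and condition on $\mathcal F_k$ with $X_k>0$. The observations $X_k,\dots,X_n$ form a new design with initial size $X_k$. Its quantities \eqref{eq:sI} and \eqref{eq:eps} satisfy
\[
I'=W_k(I_n-I_k)\to\infty,\qquad\varepsilon'^2\le\frac\beta{\alpha X_k}+o(1)\qquad(n\to\infty).
\]
Take $a=\alpha+z/\sqrt{W_kI_n}=\alpha+z_n/\sqrt{I'}$, where $z_n\to z$. The first $k-1$ terms of $H(a)$ are $\mathcal F_k$-measurable and bounded in $n$, so they contribute $o(1)$ to $H(a)/(\beta\sqrt{I'})$. Applying \eqref{eq:BEU2} to the new design and using \eqref{eq:switch},
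\[
\limsup_{n\to\infty}\left|P\bigl(\sqrt{W_kI_n}\,(\hat\alpha_n-\alpha)\le z\mid\mathcal F_k\bigr)-\Phi(z)\right|\le C(1+z^2)\sqrt{\frac\beta{\alpha X_k}} .
\]
Integrate over $\{X_k>0\}$ and let $k\to\infty$. These events decrease to $\mathcal S$, and on $\mathcal S$ we have $X_k\to\infty$ and $W_k/W_\infty\to1$. The integrated bound tends to zero by dominated convergence. Since $\Phi$ is continuous, the corollary follows. \qed

\subsection{Proof for Theorem \ref{thm:mle}}

\emph{Part (a).} Evaluate all quantities at the stationary point. Transitions from zero have $Q=D=0$. By \eqref{eq:score}, $\sum_iD_i=0$ and $H(\tilde\alpha)/\tilde\beta=-\sum_i\kappa(t_i)D_i$. With $\bar\kappa$ the average of the $\kappa(t_i)$, it follows that
\[
H(\tilde\alpha)/\tilde\beta=-\sum_i[\kappa(t_i)-\bar\kappa]\,(D_i+\rho).
\]
The numbers $D_i+\rho$ are nonnegative and sum to $(n-1)\rho\le n-1$. Since $\kappa$ is $1$-Lipschitz, (a) follows.

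\emph{Part (b).} We first show that $\tilde\beta=O_P(1)$. Let $f_{k,p}$ denote the binomial mass function. For $k,l\ge2$, \eqref{eq:trans} can be written as
\[
P_{kl}(t)=q\sum_jf_{k,p}(j)f_{l-1,q}(j-1)=\frac{kp}l\sum_jf_{k-1,p}(j-1)f_{l,q}(j).
\]
We use the standard bound $\max_jf_{k,p}(j)\le C/\sqrt{kp(1-p)}$. At any parameter with total rate $\beta'$, \eqref{eq:pq} gives $\min(p,q)\le2/(\beta't)$. With probability tending to one, every $W_i$ lies in $[1/2,2]$. On that event, for large $x$, the likelihood at every parameter with $\beta'\ge4/\min_it_i$ is at most
\[
K_0\,(x\beta')^{-(n-1)/2},
\]
where $K_0$ depends only on the true rates and the grid.

Let $\mathcal L_0$ be the likelihood at the true parameter. The box $\max_i|X_i-EX_i|\le K\sqrt x$ contains at most $[(2K+1)\sqrt x]^{n-1}$ outcomes. By Chebyshev's inequality, for $u>0$,
\[
P\bigl(x^{(n-1)/2}\mathcal L_0\le u\bigr)\le O(K^{-2})+u(2K+1)^{n-1}.
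\]
So $x^{(n-1)/2}\mathcal L_0$ is bounded away from zero in probability. The likelihood is continuous on $[0,\infty)^2$. It follows that a global maximizer exists with probability tending to one, and that $|\tilde\alpha|\le\tilde\beta=O_P(1)$ uniformly over maximizers.

At an interior maximizer, (a) gives $H(\tilde\alpha)=O_P(1)$. The origin has likelihood zero with probability tending to one. On either boundary ray, the transitions are binomial or negative binomial and the score along the ray is $H(a)/|a|$. A maximizer there has $H(\tilde\alpha)=0$.

Finally, by the proof of Theorem~\ref{thm:mono}, $-H'(a)/x\ge\partial_a[t_1/g(-a,t_1)]$, which is positive and continuous. Since $\hat\alpha\to\alpha$ in probability and $H(\hat\alpha)=0$, the mean value theorem gives $\tilde\alpha-\hat\alpha=O_P(1/x)$. \qed

\subsection{Proof for Theorem \ref{thm:eff}}

Write $\kappa_i=\kappa(t_i)$ and $e_i=ED_i^2$, and let $Q_i$ be the variable $Q$ for interval $i$. Every interval starts from a positive count with positive probability, so $0<e_i\le3/2$ by \eqref{eq:ED2}. By \eqref{eq:rep} at $a=\alpha$, we have $Q_i=t_i\Delta W_i/v_i$ and $EQ_i^2=t_i^2/v_i$.

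Scores of different intervals are orthogonal, by the Markov property and independence. By Theorem~\ref{thm:score}, the Fisher information matrix for $(\alpha,\log\nu)$ is therefore
\[
\begin{pmatrix}I+\sum_i\kappa_i^2e_i&\sum_i\kappa_ie_i\\[2pt]\sum_i\kappa_ie_i&\sum_ie_i\end{pmatrix}.
\]
The number $I^*$ is the Schur complement of the lower right entry, which gives \eqref{eq:loss}.

\emph{Part (a).} The minimum in \eqref{eq:loss} vanishes exactly when all $\kappa_i$ are equal. The claim follows because $\kappa$ is zero for $\alpha=0$ and strictly monotone otherwise.

\emph{Part (b).} Let $\tau=\min(\lambda,\mu)/\max(\lambda,\mu)$. Since $A/B=\mu/\lambda$ and $A,B\le1$, we have $AB\le\tau$. Taking $c=0$ in \eqref{eq:loss} and using \eqref{eq:ED2},
\begin{equation}\label{eq:loss2}
I^*-I\le\sum_it_i^2e_i\le\sum_i\frac{t_i^2}{v_i}\min\Bigl(\frac{3v_i}2,\tau\Bigr)\le\tau I .
\end{equation}
Thus $I/I^*\ge1/(1+\tau)=\max(\lambda,\mu)/(\lambda+\mu)$.

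For sharpness, use trajectories that start from one individual and are observed over one interval. Take $\lceil t\rceil$ of them with interval $1$ and $\lceil1/p(t)\rceil$ with interval $t$, and let $t\to\infty$. Let $I^{(1)},I^{(2)}$ and $e^{(1)},e^{(2)}$ be the totals of $EQ_i^2$ and of $e_i$ in the two groups.

For the first group, $I^{(1)}=O(t)$ and $e^{(1)}\to\infty$. Since $\alpha\ne0$, we have $A(t)B(t)\to\tau$, $A(t)+B(t)\to1+\tau$ and $\kappa(t)^2\sim t^2$. By \eqref{eq:rel}, $I^{(2)}$ is of exact order $t^2$, so $I\sim I^{(2)}$. By the equality case of \eqref{eq:ED2}, $e^{(2)}=A(t)B(t)I^{(2)}/t^2$, which is bounded. Hence \eqref{eq:loss} gives
\[
I^*-I=[\kappa(t)-\kappa(1)]^2\,\frac{e^{(1)}e^{(2)}}{e^{(1)}+e^{(2)}}\sim t^2e^{(2)}\sim\tau I .
\]

\emph{Part (c).} By \eqref{eq:loss2}, the inequality $\min(y,1)\le y^{2/3}$, and Lemma~\ref{lem:weights} with $z=0$,
\[
\frac{I^*-I}I\le\sum_i\pi_i\Bigl(\frac{3v_i}2\Bigr)^{2/3}\le C\varepsilon^{4/3}\sum_i\pi_i\Lambda_i^{2/3}\le C\varepsilon^{4/3}.
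\]
This completes the proof. \qed

\end{document}
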